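\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont,booktabs,enumitem}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newcommand{\rme}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\mPr}{\mathbf{Pr}}
\newcommand{\mE}{\mathbf{E}}
\newcommand{\mfq}{\mathfrak{q}}
\newcommand{\T}{\mathds{T}}
\newcommand{\F}{\mathds{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Ht}{\mathcal{H}_2}
\newcommand{\Hi}{\mathcal{H}_\infty}
\newcommand{\Nm}{\mathcal{N}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
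\numberwithin{equation}{section}

\begin{document}

\title[Power-law excursions in multimode diagnosis]{Power-Law Excursions in Threshold-Based Diagnosis of Switched Affine Systems with Unstable Mismatch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A bank of residual filters isolates the new mode of a switched affine system only after the matched residual enters a threshold interval. Until then, the old controller drives the new dynamics. We ask how far the state travels in the meantime. We assume Gaussian noise, an unstable mismatched loop, and non-degeneracy conditions on the loop, the bank and the initial state. We prove that the peak of the state before the first controller update has a power-law tail, and we identify its index. We then determine, in the limit of high reliability, the best index over banks of all orders and poles that separate the modes in steady state. This gives a sharp signal-to-noise condition for the peak to have a finite $p$-th moment. In contrast, if the threshold is a fixed multiple of the $\Ht$-norm of the bank, driving that norm to zero drives the index to zero. For a filter with one resonant pole pair, the index at high thresholds is determined, up to constants, by the rational approximations of the pole angle. Two examples are evaluated analytically.
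\end{abstract}

\maketitle

\section{Introduction}
A switched system is often operated with one controller per mode and a diagnosis unit that decides which controller to use. The unit works from noisy data, so each transition is followed by a period of random length in which plant and controller do not match. The mismatched loop may be unstable. The state then grows exponentially until a decision is made, and its largest values come from the rare occasions on which the decision is late.

We study this effect for the scheme of Dong, Kolarijani and Mohajerin Esfahani~\cite{DKM}. They design a bank of scalar filters of least $\Ht$-norm and set the threshold proportional to that norm. For sub-Gaussian noise, they show that a threshold of order $\sqrt{\ln(2/\beta)}$ contains the matched residual with probability $1-\beta$ at any one instant after the transient. Unstable mismatched loops are allowed in their design, since they push the unmatched residuals away from zero. Our question is whether the light tails of the residual carry over to the state, and what the choice of filters can do about it.

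\subsection{Literature review}
Three lines of work bear on this question.

{\em Residual-based diagnosis:} Banks in which each residual ignores exactly one mode follow the generalized observer scheme~\cite{Frank}, and the polynomial filters used here come from~\cite{NF}. The probabilistic thresholds of~\cite{Boem} rest on Chebyshev's inequality and are sharpened in~\cite{DKM}. A guarantee for one instant gives no decay rate for a run of consecutive misses, because a filtered residual is correlated in time. The effect of the random delay on stability is left for future work in~\cite{DKM}.

{\em Stability under random delays:} Mariton~\cite{Mariton} and Srichander and Walker~\cite{SW} obtain stability conditions for fault-tolerant loops by modelling the diagnosis unit as a Markov chain with given rates. It is well known that exponential growth over an exponentially distributed time produces a power law~\cite{RH}; see~\cite{HM} for a recent study of regime-switching linear systems. The comparison of a delay exponent with $p$ times a growth rate also underlies anytime capacity~\cite{SM}. We take this mechanism from the literature. In our setting, however, the delay is generated by the noise that also drives the state, and its exponent has to be derived from the filters and then optimized over them.

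{\em Gaussian persistence:} Feldheim, Feldheim and Mukherjee~\cite{FFM} study the exponential rates at which a stationary Gaussian process stays above a level or inside an interval. For Markov chains such rates are eigenvalues of an operator~\cite{AMZ}. On a fixed horizon, high minima lead to a minimum-norm problem~\cite{AMS}. A diagnosis delay requires the residual to stay \emph{outside} an interval. A sampled residual can jump across the interval, so this event has $2^N$ components on a horizon of length $N$. The closest precedent that we know for the arithmetic effect found below is due to Dembo, Ding and Yan~\cite{DDY}. They show that the one-sided persistence power of a third-order autoregression with unit roots is discontinuous at rational angles.

\subsection{Main contributions}
We consider Gaussian noise and one transition to a mismatched loop of spectral radius $\rho>1$. The statements about the state require the non-degeneracy conditions of Section~\ref{sec:problems}.
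\begin{itemize}[leftmargin=7mm]
\item {\bf Exact tail index:} The probability of $N$ consecutive misses decays at an exponential rate $\theta$. We bound $\theta$ from both sides by a deterministic minimum-power problem, and the bounds agree to first order at high thresholds (Theorem~\ref{thm:exponent}). The peak of the state before the first controller update exceeds $R$ with probability $R^{-\theta/\ln\rho+o(1)}$ (Theorem~\ref{thm:tail}).

\item {\bf Sharp limit over all banks:} Among banks that satisfy the steady-state separation condition of~\cite{DKM}, the supremum of $\theta$ tends to an explicit signal-to-noise ratio as $\beta\to0$, provided that this ratio is finite (Theorem~\ref{thm:limit}). With fixed threshold parameters, $\theta$ instead tends to zero with the $\Ht$ cost (Corollary~\ref{cor:H2}).

\item {\bf Arithmetic law for resonant filters:} For one underdamped pole pair, we solve the minimum-power problem up to constants. The answer is given by the shortest vector of a lattice defined by the pole (Theorem~\ref{thm:lattice}). If the threshold is a large fixed multiple of the standard deviation, then $\theta$ stays away from zero at vanishing damping exactly when the pole angle is a badly approximable multiple of $\pi$ (Corollary~\ref{cor:bad}).
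\end{itemize}
Our results on infinite moments apply to the complete switched loop. Those on finite moments concern the excursion up to the first update.

Section~\ref{sec:model} sets up the model and the two problems. Section~\ref{sec:main} states the results, and Section~\ref{sec:proofs} proves them. Examples and open questions follow in Sections~\ref{sec:examples} and~\ref{sec:conclusion}.

\medskip
\noindent{\bf Notation.} We write $\Nm=\{1,\dots,n\}$, $\mfq$ for the forward shift, $\ii$ for the imaginary unit, and $\|\cdot\|$ for the Euclidean, $\ell^2$ or operator norm. The response of a system $\T$ to an input $f$ is $\T[f]$. Intervals of time consist of integers. The variable $Z$ is standard normal, and
\[
b(s):=-\ln\mPr[|Z|<s],\qquad s>0 .
\]
In proofs, $c$ and $C$ are positive constants that may change from line to line and do not depend on the time horizon.

\section{Model Description and Problem Statement}\label{sec:model}
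We first recall the scheme of~\cite{DKM} and then define the excursion that it produces.

\subsection{Model description}
The plant and the controller are
\begin{equation}\label{eq:plant}
\begin{aligned}
x(k+1)&=A_{\sigma(k)}x(k)+B_{\sigma(k)}u(k)+E_{\sigma(k)}\bar d+W_{\sigma(k)}\omega(k),\\
y(k)&=C_{\sigma(k)}x(k)+D_{\sigma(k)}\omega(k),\qquad u(k)=K_{\hat\sigma(k)}y(k).
\end{aligned}
\end{equation}
Here $\sigma\in\Nm$ is the mode, $\hat\sigma$ is its estimate, $\bar d\ne0$ is a constant scalar reference, and the $\omega(k)$ are independent standard Gaussian vectors. The status $\hat\sigma=i$, $\sigma=h$ is called $\mathsf S_{ih}$. Put $A_{ih}=A_h+B_hK_iC_h$ and $W_{ih}=W_h+B_hK_iD_h$. In this status,
\[
H_{ih}(\mfq)\begin{bmatrix}x\\ \bar d\end{bmatrix}+L_0y+G_{ih}\omega=0,\qquad
H_{ih}=\begin{bmatrix}A_{ih}-\mfq I&E_h\\C_h&0\end{bmatrix},\quad
L_0=\begin{bmatrix}0\\-I\end{bmatrix},\quad
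G_{ih}=\begin{bmatrix}W_{ih}\\D_h\end{bmatrix}.
\]
We fix the controller $i$. Let $\mathcal S_i$ be the set of modes $h$ for which $A_{ih}$ is Schur stable, and assume $i\in\mathcal S_i$. For $h\in\mathcal S_i$, the static gain from the reference to the output is $y_{ih}=C_h(I-A_{ih})^{-1}E_h$.

A \emph{bank} consists of the filters
\begin{equation}\label{eq:bank}
r_{ih}=\F_{ih}[y],\qquad \F_{ih}=a^{-1}(\mfq)N_{ih}(\mfq)L_0,\qquad N_{ih}H_{ih}=0,\qquad h\in\Nm .
\end{equation}
The real polynomial $a$ is monic of degree $n_a$, with roots in the open unit disk. The $N_{ih}$ are real polynomial rows of smaller degree. Each filter is realized in observable canonical form. In status $\mathsf S_{ih}$, the \emph{matched} residual $r_{ih}$ is driven only by the noise, through
\[
\T_{ih}=-a^{-1}N_{ih}G_{ih}.\qquad\text{We put}\quad \bar\eta_i=\max_{h\in\Nm}\|\T_{ih}\|_{\Ht}^2 .
\]
Outside its waiting periods, the diagnosis rule sets $\hat\sigma(k+1)=h\neq i$ when
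\begin{equation}\label{eq:rule}
|r_{ih}(k)|\le\varepsilon<\min_{l\ne h}|r_{il}(k)| .
\end{equation}
For a reliability level $\beta\in(0,1]$ and parameters $\mu,\bar\mu>0$, the threshold and the steady-state separation condition of~\cite{DKM} are
\begin{gather}
\varepsilon=\chi\sqrt{\bar\eta_i},\qquad \chi=\mu+\sqrt{2\ln(2/\beta)},\label{eq:threshold}\\
|\bar d\,\F_{il}(1)y_{ih}|\ge\varepsilon+\bar\mu\sqrt{\bar\eta_i},\qquad h\in\mathcal S_i,\quad l\ne h.\label{eq:separation}
\end{gather}

\subsection{Problem statements}\label{sec:problems}
At time $0$, outside a waiting period, the plant moves from mode $i$ to a mode $j\ne i$ and stays there. We condition on the states of the plant and the filters at that time. Let $t^*$ be the first $k\ge0$ at which~\eqref{eq:rule} holds for some $h\ne i$, whether or not $h=j$. The \emph{excursion} is
\[
M=\sup_{0\le k\le t^*}\|x(k)\| .
\]
Up to $t^*$, the system coincides with the \emph{frozen loop}, which stays in $\mathsf S_{ij}$ forever.

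\begin{assumption}[Unstable mismatch]\label{as:loop}
The matrix $A_{ij}$ has spectral radius $\rho>1$. Some eigenvalue $\nu_0$ of modulus $\rho$ has a left eigenvector $\ell$ with $\ell W_{ij}\ne0$. No quotient of two distinct eigenvalues of modulus larger than one is a root of unity.
\end{assumption}

We call a bank \emph{sensitive} if, for all $l\ne h$,
\begin{subequations}
\begin{align}
\F_{il}(1)y_{ih}&\ne0&&\text{if }h\in\mathcal S_i,\label{eq:sens1}\\
\F_{il}(\nu)C_hv&\ne0&&\text{if }A_{ih}v=\nu v,\ v\ne0,\ |\nu|>1.\label{eq:sens2}
\end{align}
\end{subequations}
Condition~\eqref{eq:sens2} makes precise the premise of~\cite{DKM} that unmatched residuals diverge in an unstable loop.

The noise needs a few steps to reach the residuals, and the initial state could force a decision before that. We call the initial state \emph{undecided} if, in the frozen loop, $|r_{ih}(k)|>\varepsilon$ for all $h\ne i$ and all $k\ge0$ at which $r_{ih}(k)$ has zero variance. If the noise reaches every residual in one step, this only asks that $|r_{ih}(0)|>\varepsilon$ for $h\ne i$, which is the normal situation before a transition.

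\medskip
\noindent\textbf{Problem 1.} (Tail of the excursion) For a given bank and threshold, find the decay of $\mPr[M>R]$ as $R\to\infty$, and the property of the filters that governs it.
\medskip

Given $\beta$ and $\bar\mu$, an \emph{admissible design} is a sensitive bank together with a threshold that satisfies~\eqref{eq:threshold} and~\eqref{eq:separation}. The order, the poles, the numerators and $\mu$ are all free.

\medskip
\noindent\textbf{Problem 2.} (Lightest achievable tail) Find the values of $p$ for which some admissible design has $\mE[M^p]<\infty$.

\section{Main Result}\label{sec:main}
We treat the two problems in turn and then consider resonant filters. From now on $\T=\T_{ij}$ and $\eta=\|\T\|_{\Ht}^2$. The proofs are collected in Section~\ref{sec:proofs}.

\subsection{Tail analysis: runs of misses}
Let $\bar r=\T[\omega]$ be the stationary residual, obtained from noise defined on all of $\Z$. Put
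\begin{align*}
P_N&=\mPr\big[\,|\bar r(k)|>\varepsilon\text{ for }1\le k\le N\,\big],\\
\kappa_N&=\min\big\{\|f\|^2: f\in\ell^2(\Z),\ |\T[f](k)|\ge1\text{ for }1\le k\le N\big\}.
\end{align*}
The \emph{miss exponent} and the \emph{avoidance power} are
\begin{equation}\label{eq:limits}
\theta=-\lim_{N\to\infty}\frac{\ln P_N}{N},\qquad \kappa=\lim_{N\to\infty}\frac{\kappa_N}{N}.
\end{equation}
Thus $\kappa$ is the least input power that keeps the output of $\T$ out of $(-1,1)$.

\begin{theorem}[Miss exponent: two-sided bounds]\label{thm:exponent}
Let $\T\ne0$ be a stable, proper, real rational row and let $\varepsilon>0$. The limits~\eqref{eq:limits} exist in $(0,\infty)$. For every $s>0$,
\begin{equation}\label{eq:twosided}
\frac\kappa2\big(\varepsilon^2-s^2\eta\big)-b(s)\ \le\ \theta\ \le\ \frac\kappa2\big(\varepsilon+s\sqrt\eta\big)^2+b(s).
\end{equation}
Moreover, for all integers $m$ and $q\ge1$,
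\begin{equation}\label{eq:kappa}
\frac1{\|\T\|_{\Hi}^2}\ \le\ \kappa\ \le\ \frac{q^2}{\|\T(\rme^{\ii\pi m/q})\|^2}.
\end{equation}
In particular, $\kappa=\|\T\|_{\Hi}^{-2}$ if the gain of $\T$ peaks at frequency $0$ or $\pi$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:proof-exponent}.
\end{proof}

The bounds~\eqref{eq:twosided} contain no constant that depends on the order or the poles. This will allow us to optimize over all banks. For a fixed bank and fixed $\mu$ in~\eqref{eq:threshold}, they give
\[
\theta=(1+o(1))\,\kappa\bar\eta_i\ln(1/\beta)\qquad\text{as }\beta\to0 .
\]
So a long run of $N$ samples acts like $\kappa\bar\eta_iN$ independent tests of level $\beta$.

\begin{theorem}[Power law for the excursion]\label{thm:tail}
Let Assumption~\ref{as:loop} hold, let the bank be sensitive with $\T\ne0$, and let $\varepsilon>0$.
\begin{enumerate}[label=(\roman*)]
\item For every initial state, $t^*<\infty$ almost surely and $\mPr[M>R]\le R^{-\theta/\ln\rho+o(1)}$ as $R\to\infty$. Hence $\mE[M^p]<\infty$ for $0<p<\theta/\ln\rho$.
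\item For every undecided initial state,
\[
\lim_{R\to\infty}\frac{\ln\mPr[M>R]}{\ln R}=-\frac{\theta}{\ln\rho}.
\]
If also $p>\theta/\ln\rho$, then $\mE[M^p]=\infty$, and $\mE[\|x(k)\|^p]$ grows at least exponentially in the switched loop, whatever is done after $t^*$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec:proof-tail}.
\end{proof}

\begin{remark}[Noise intensity]
Multiplying all $W_h$ and $D_h$ by a positive constant multiplies $\bar r$ and the threshold~\eqref{eq:threshold} by that constant. For a fixed bank and fixed $\mu,\beta$, weaker noise therefore leaves the tail index $\theta/\ln\rho$ unchanged.
\end{remark}

\begin{remark}[A threshold that certifies a moment]
Take $s=1$ in~\eqref{eq:twosided} and note that $b(1)<0.39$. Under the hypotheses of Theorem~\ref{thm:tail}, $\mE[M^p]$ is finite whenever
\[
\varepsilon^2\ge\|\T\|_{\Ht}^2+2\,(p\ln\rho+0.39)\,\|\T\|_{\Hi}^2 .
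\]
\end{remark}

\subsection{Filter design: the best tail index}
The answer to Problem~2 depends on static data. For $j\notin\mathcal S_i$, define
\begin{equation}\label{eq:J}
J_{ij}=\inf\Big\{\|Q(1)G_{ij}\|^2:\ QH_{ij}=0,\ \ |Q(1)L_0y_{ih}|\ge1\ \ \forall h\in\mathcal S_i\Big\},
\qquad \mathcal C_{ij}=\frac{\bar d^{\,2}}{2J_{ij}},
\end{equation}
where $Q$ runs over real polynomial rows. The values $Q(1)$ with $QH_{ij}=0$ form a finite-dimensional space. Thus~\eqref{eq:J} is one convex quadratic program for each choice of signs in the constraints. We have $J_{ij}>0$ if, for example, the transfer function from $\omega$ to $y$ in $\mathsf S_{ij}$ is finite and has full row rank at $z=1$.

\begin{theorem}[Signal-to-noise limit over all banks]\label{thm:limit}
Let Assumption~\ref{as:loop} hold, let $J_{ij}>0$, and suppose that a sensitive bank exists. Let $\theta^*(\beta,\bar\mu)$ be the supremum of $\theta$ over all admissible designs. Then, for all $\beta\in(0,1]$ and $\bar\mu>0$,
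\begin{equation}\label{eq:limit}
\mathcal C_{ij}\le\theta^*(\beta,\bar\mu)\le\mathcal C_{ij}+b(\bar\mu),
\qquad\text{and}\qquad \lim_{\beta\to0}\theta^*(\beta,\bar\mu)=\mathcal C_{ij}.
\end{equation}
Consequently, the following hold for $p>0$.
\begin{enumerate}[label=(\roman*)]
\item If $p\ln\rho<\mathcal C_{ij}$, then for all $\beta,\bar\mu$ some admissible design has $\mE[M^p]<\infty$ from every initial state.
\item If $p\ln\rho>\mathcal C_{ij}$, and $\beta$ is small enough or $b(\bar\mu)<p\ln\rho-\mathcal C_{ij}$, then every admissible design has $\mE[M^p]=\infty$ and $\mE[\|x(k)\|^p]\to\infty$ from every undecided initial state.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec:proof-design}.
\end{proof}

The gap in~\eqref{eq:limit} is small already for moderate margins: $b(3)<0.003$. The designs that approach $\mathcal C_{ij}$ have one slow real pole and a threshold close to the level of the unmatched residuals.

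The design of~\cite{DKM} proceeds differently. For a given $a$, it requires unmatched static gains of modulus at least one. It minimizes the sum of the noise variances of each residual over the matched status and the stable ones. The threshold then shrinks with these variances, which has the following cost.

\begin{corollary}[Effect of $\Ht$ optimization]\label{cor:H2}
Let $j\notin\mathcal S_i$, $J_{ij}>0$ and $|\F_{ij}(1)y_{ih}|\ge1$ for all $h\in\mathcal S_i$. With the threshold~\eqref{eq:threshold}, if $\bar\eta_i\le J_{ij}/2$, then
\[
\theta\le\frac{\bar\eta_i}{J_{ij}}\Big(\chi^2+2+2\ln\frac{J_{ij}}{\bar\eta_i}\Big).
\]
In particular, fix $\mu$, $\beta$ and a denominator $a_\circ$ for which the design of~\cite{DKM} is feasible. The optimal banks with denominator $\mfq^{m-1}a_\circ(\mfq)$ have $\theta=O(m^{-1}\ln m)$ as $m\to\infty$.
\end{corollary}
\begin{proof}
See Section~\ref{sec:proof-design}.
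\end{proof}

Whenever Theorem~\ref{thm:tail}(ii) applies to these optimal banks, a high enough order therefore makes even the mean of the excursion infinite.

\subsection{Resonant filters: an arithmetic law}
One might expect the $\Hi$ bound in~\eqref{eq:kappa} to be sharp up to a constant. But a sinusoid at the peak frequency avoids $(-1,1)$ only if its zero crossings stay clear of the sampling instants, and this is a question of rational approximation. Write a complex pole as $\lambda=\rme^{\ii\pi w}$ with $w=\alpha+\ii\delta$, so that its angle is $\pi\alpha$ and its modulus is $\rme^{-\pi\delta}$. Define
\begin{equation}\label{eq:Gamma}
\Gamma(w)=\min_{(m,q)\in\Z^2\setminus\{0\}}\Big(q^2\delta+\frac{(q\alpha-m)^2}{\delta}\Big).
\end{equation}
This is the squared length of the shortest nonzero vector of the lattice $\Z+\Z w$, after scaling to unit area. It is invariant under the action of $\mathrm{SL}_2(\Z)$ on $w$.

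\begin{theorem}[Avoidance power of a resonance]\label{thm:lattice}
Let $0<\delta\le\min\{\alpha,1-\alpha\}$. Suppose that
\[
0<v_-\le|(z-\lambda)(z-\bar\lambda)|\,\|\T(z)\|\le v_+\qquad\text{for }|z|=1 .
\]
There is an absolute constant $C_0$ such that
\[
\frac1{C_0}\Big(\frac{v_-}{v_+}\Big)^2\Gamma(w)\ \le\ \kappa\eta\ \le\ C_0\Big(\frac{v_+}{v_-}\Big)^2\Gamma(w).
\]
\end{theorem}

Recall that $\alpha$ is \emph{badly approximable} if $q|q\alpha-m|$ is bounded away from zero over all integers $m$ and $q\ge1$.

\begin{corollary}[Vanishing damping]\label{cor:bad}
In Theorem~\ref{thm:lattice}, fix $\alpha$ and let $\delta$ vary with $v_+/v_-$ bounded. Let $\varepsilon=\chi\sqrt\eta$. If $\alpha$ is badly approximable, there are $c,C,\chi_0>0$, independent of $\delta$, such that $c\chi^2\le\theta\le C\chi^2$ for $\chi\ge\chi_0$. Otherwise $\liminf_{\delta\to0}\theta=0$ for every $\chi>0$.
\end{corollary}
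\begin{proof}
Both statements are proved in Section~\ref{sec:proof-lattice}.
\end{proof}

\section{Technical Proofs of Main Results}\label{sec:proofs}

\subsection{Proof of the bounds on the miss exponent}\label{sec:proof-exponent}
We use three known facts.

\begin{lemma}[Gaussian inequalities]\label{lem:gauss}
Let $X$ be a centered Gaussian vector with covariance $\Sigma\succ0$.
\begin{enumerate}[label=(\roman*)]
\item \cite[Theorem~1(i)]{CDP} If $X=(X_1,\dots,X_m)$ and $\Sigma\preceq\gamma\diag(\operatorname{Cov}X_1,\dots,\operatorname{Cov}X_m)$, then $\mPr[X_l\in\mathcal E_l\ \forall l]\le\prod_l\mPr[X_l\in\mathcal E_l]^{1/\gamma}$ for all Borel sets $\mathcal E_l$.
\item \cite{Sidak} For $t>0$, the coordinates satisfy $\mPr[|X(k)|<t\ \forall k]\ge\prod_k\mPr[|X(k)|<t]$.
\item If $\B=-\B$ is a Borel set, then $\mPr[X\in v+\B]\ge\rme^{-v^\top\Sigma^{-1}v/2}\,\mPr[X\in\B]$.
\end{enumerate}
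\end{lemma}
Item (iii) follows by averaging the density at $v+x$ and $v-x$ and using $\cosh\ge1$.

Let $\Sigma_N$ be the covariance of $N$ consecutive samples of $\bar r$, and let $S(\phi)=\|\T(\rme^{\ii\phi})\|^2$. By a family of \emph{$L$-blocks} we mean intervals of length $L$ separated by gaps of length at least $g_L=\lceil\sqrt L\rceil$.

\begin{lemma}[Nearly independent blocks]\label{lem:blocks}
We have $cN^{-C}I\preceq\Sigma_N\preceq\|\T\|_{\Hi}^2I$. There are numbers $\gamma_L\to1$ such that the covariance $\Sigma$ of $\bar r$ on any family of $m$ $L$-blocks satisfies $\Sigma\preceq\gamma_L\diag(\Sigma_L,\dots,\Sigma_L)$. In particular,
\begin{equation}\label{eq:blocks}
\mPr\big[\,|\bar r|>\varepsilon\text{ on all $m$ blocks}\,\big]\le P_L^{\,m/\gamma_L}.
\end{equation}
\end{lemma}
\begin{proof}
For a unit vector $v\in\R^N$, put $\hat v(\phi)=\sum_kv_k\rme^{\ii k\phi}$. With the normalized measure on the circle, $v^\top\Sigma_Nv=\int|\hat v|^2S$, $\int|\hat v|^2=1$ and $|\hat v|^2\le N$. The upper bound on $\Sigma_N$ follows. The function $S$ has finitely many zeros, each of finite order. So $S\ge2cN^{-C}$ outside a set of measure $1/(2N)$. That set carries at most half of $\int|\hat v|^2$, which gives the lower bound.

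The covariances of $\bar r$ decay geometrically. Hence the part of $\Sigma$ outside the diagonal blocks has absolute row sums, and so norm, at most $C\rme^{-cg_L}$. We may take $\gamma_L=1+CL^C\rme^{-cg_L}$. Lemma~\ref{lem:gauss}(i) gives~\eqref{eq:blocks}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}]
\emph{Existence of the limits.} The interval $[1,N]$ contains a family of $\lfloor N/(L+g_L)\rfloor$ $L$-blocks. By~\eqref{eq:blocks},
\[
\liminf_{N\to\infty}\frac{-\ln P_N}N\ge\frac{-\ln P_L}{\gamma_L(L+g_L)}>0 .
\]
Taking the upper limit in $L$ shows that $\theta$ exists in $(0,\infty]$. The least input energy that produces given output values $r$ on a finite set of times is $r^\top\Sigma^{-1}r$, where $\Sigma$ is the covariance of $\bar r$ on that set. Keeping only the constraints on the blocks gives $\kappa_N\ge\lfloor N/(L+g_L)\rfloor\kappa_L/\gamma_L$. So $\kappa$ exists for the same reason. Both limits are finite by the upper bounds proved next.

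\emph{The bounds~\eqref{eq:kappa}.} The lower bound follows from $\Sigma_N\preceq\|\T\|_{\Hi}^2I$. For the upper bound, let $\phi=\pi m/q$ with $S(\phi)\ne0$, and consider
\[
f(k)=\frac q{S(\phi)}\im\big(\T(\rme^{\ii\phi})^*\,\rme^{\ii\phi k+\ii\pi/(2q)}\big),
\qquad \T[f](k)=q\sin\frac{\pi(mk+1/2)}q .
\]
Then $\|f(k)\|^2\le q^2/S(\phi)$ and $|\T[f](k)|\ge q\sin(\pi/(2q))\ge1$. Restricting $f$ to $[-g_N,N]$ changes the output on $[1,N]$ by $o(1)$, uniformly. A rescaling by $1+o(1)$ gives $\kappa_N\le(1+o(1))Nq^2/S(\phi)$.

\emph{The bounds~\eqref{eq:twosided}.} For a sign pattern $\varsigma\in\{\pm1\}^N$, let
\[
\mathcal K_\varsigma=\{r\in\R^N:\varsigma_kr_k\ge1\ \forall k\}.
\]
Let $v_\varsigma$ minimize $r^\top\Sigma_N^{-1}r$ on $\mathcal K_\varsigma$, with value $e_\varsigma$. Then $\kappa_N=\min_\varsigma e_\varsigma$. Put $t=s\sqrt\eta$ and $\B=(-t,t)^N$, and let $X$ be the restriction of $\bar r$ to $[1,N]$. By Lemma~\ref{lem:gauss}(ii) and (iii),
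\begin{equation}\label{eq:shift}
\mPr[X\in t'v_\varsigma+\B]\ge\rme^{-t'^2e_\varsigma/2-Nb(s)}\qquad\text{for all }t'>0 .
\end{equation}
For $t'=\varepsilon+t$, all points of this shifted cube have all coordinates outside $[-\varepsilon,\varepsilon]$. Choosing the best $\varsigma$ proves the upper bound on $\theta$.

For the lower bound we use a packing argument of the type introduced by Kuelbs and Li~\cite{KL}. We may assume $t\le\varepsilon$. The cubes $tv_\varsigma+\B$ lie in different open orthants, so~\eqref{eq:shift} gives
\[
\sum_\varsigma\rme^{-t^2e_\varsigma/2}\le\rme^{Nb(s)} .
\]
By convexity, $v_\varsigma^\top\Sigma_N^{-1}r\ge e_\varsigma$ on $\mathcal K_\varsigma$. The variable $v_\varsigma^\top\Sigma_N^{-1}X$ is centered Gaussian with variance $e_\varsigma$. Hence $\mPr[X\in\varepsilon\mathcal K_\varsigma]\le\rme^{-\varepsilon^2e_\varsigma/2}$, and
\[
P_N\le\sum_\varsigma\rme^{-\varepsilon^2e_\varsigma/2}\le\rme^{-(\varepsilon^2-t^2)\kappa_N/2}\,\rme^{Nb(s)} .
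\]
Taking logarithms and dividing by $N$ proves the lower bound.
\end{proof}

\subsection{Proof of the power law}\label{sec:proof-tail}
We work in the frozen loop, under the hypotheses of Theorem~\ref{thm:tail}. The joint state $\X$ of the plant and the bank satisfies
\[
\X(k+1)=\cA\X(k)+\mathcal B\bar d+\mathcal D\omega(k),\qquad r_{ih}(k)=c_h\X(k).
\]
The matrix $\cA$ is block lower triangular. Its first diagonal block is $A_{ij}$ and the others are stable. Let $U$ be its real spectral subspace for the eigenvalues of modulus larger than one, and let $\Pi$ be the spectral projection onto $U$. Then $\|\cA^k(I-\Pi)\|$ grows at most polynomially.

An eigenvector of $\cA$ with eigenvalue $|\nu|>1$ has as its plant component an eigenvector $v$ of $A_{ij}$, and $c_h$ maps it to $\F_{ih}(\nu)C_jv$. By~\eqref{eq:sens2} and the Hautus test,
\begin{equation}\label{eq:obs}
(c_h,\cA|_U)\text{ is observable for every }h\ne j .
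\end{equation}

\begin{lemma}[Forgetting the initial state]\label{lem:start}
Let $I=[g_N,N]$. Uniformly over Borel sets $\mathcal E\subset\R^I$, as $N\to\infty$,
\[
\mPr\big[r_{ij}|_I\in\mathcal E\big]=(1+o(1))\,\mPr\big[\bar r|_I\in\mathcal E\big]+O(\rme^{-cN^2}).
\]
\end{lemma}
\begin{proof}
By~\eqref{eq:bank}, $a(\mfq)r_{ij}=-N_{ij}G_{ij}\omega$ for $k\ge0$. So the mean of $r_{ij}$ decays geometrically. Its centered part differs from $\bar r$ by the response to the noise before time $0$, which is independent of it and has geometrically decaying variance. On $I$, the two Gaussian laws therefore have means and covariances that differ by $O(\rme^{-c\sqrt N})$ in norm. By the lower bound in Lemma~\ref{lem:blocks}, the logarithm of the ratio of their densities is $O(N^C\rme^{-c\sqrt N})$ on the ball of radius $N$. Both covariances are bounded and the dimension is at most $N$, so both laws give mass $O(\rme^{-cN^2})$ to the complement of that ball.
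\end{proof}

An unmatched residual can be small even when the state is large. The next lemma shows that this is rare. It uses Schmidt's theorem~\cite{Schmidt}: if a nonzero complex linear recurrence sequence has nonzero characteristic roots, and no quotient of two distinct roots is a root of unity, then its number of zeros is bounded in terms of its order alone.

\begin{lemma}[Few small unmatched values]\label{lem:few}
There is an integer $m_0$ with the following property. For each $L'$ there is $c'>0$ such that, for every $v\in U$, at most $m_0$ indices $l\in[0,L')$ satisfy $\min_{h\ne j}|c_h\cA^lv|<c'\|v\|$.
\end{lemma}
\begin{proof}
For $v\ne0$ and $h\ne j$, the sequence $c_h\cA^lv$ is nonzero by~\eqref{eq:obs} and has order at most $\dim U$. Schmidt's theorem applies by Assumption~\ref{as:loop}. So $\min_{h\ne j}|c_h\cA^lv|$ vanishes for at most $m_0$ indices, with $m_0$ independent of $v$. For $L'>m_0$, the $(m_0+1)$-th smallest of its first $L'$ values is a positive continuous function on the unit sphere of $U$. Let $c'$ be the minimum of this function.
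\end{proof}

Let $k_h$ be the index of the first nonzero term of the impulse response from $\omega$ to $r_{ih}$. Then $r_{ih}(k)$ has positive variance exactly when $k\ge k_h$. Put $\tilde a=\mfq^{-n_a}a(\mfq)$, a causal finite filter with leading coefficient one. If $f$ has finite support, then so have $\tilde a[f]$ and $\T\tilde a[f]=-\mfq^{-n_a}N_{ij}G_{ij}[f]$. Such inputs can excite the unstable dynamics while affecting only finitely many samples of the matched residual.

\begin{lemma}[A probing input]\label{lem:probe}
All $k_h$ are finite. There is an input $v$ of unit norm and finite support in $[0,\infty)$ such that $\T[v]$ has finite support and the zero-state responses $r_h^v$ of $r_{ih}$ and $x^v$ of $x$ to $\omega=v$, without reference, satisfy
\[
|r^v_h(k)|\ge\frac{c\rho^k}{(k+1)^2}\quad(h\ne j,\ k\ge k_h),\qquad \|x^v(k)\|\ge c\rho^k\quad(k\text{ large}).
\]
\end{lemma}
\begin{proof}
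We have $k_j<\infty$ because $\T\ne0$. Let $h\ne j$, and take $v=\tilde a[f]$ with $f$ supported in $[0,m]$. Then $r_h^v(k)=\sum_{l=0}^m\psi_h(k-l)f(l)$, where $\psi_h$ has its first nonzero term at $k_h$. For $k>n_a$,
\[
\psi_h(k)=c_hY_k,\qquad Y_k=\cA^{k-n_a-1}a(\cA)\mathcal D .
\]
Since $[\ell\ \ 0]\,Y_k=\nu_0^{k-n_a-1}a(\nu_0)\,\ell W_{ij}$, we have $\|\Pi Y_k\|\ge c\rho^k$ for large $k$. By~\eqref{eq:obs}, there is $\bar k$ such that
\[
\max_{0\le l<\dim U}\|\psi_h(k-l)\|\ge c\rho^k\qquad\text{for }k\ge\bar k,\ h\ne j .
\]
In particular $k_h<\infty$. Take $m=\bar k+\dim U$. The linear form $f\mapsto r_h^v(k)$ is then nonzero for all $k\ge k_h$, and its norm is at least $c\rho^k$.

Draw $f$ from the standard Gaussian law. Almost surely none of these forms vanishes. The probability that $|r_h^v(k)|<\rho^k/(k+1)^2$ is $O(k^{-2})$, so by the Borel--Cantelli lemma this happens only finitely often. Finally, for $k>m+n_a$,
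\[
\ell x^v(k)=\nu_0^{k-n_a-1}a(\nu_0)\sum_{l=0}^m\nu_0^{-l}\,\ell W_{ij}f(l),
\]
and the sum is almost surely nonzero. Fix one $f$ with all these properties and normalize $v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}(i)]
By~\eqref{eq:rule} with $h=j$,
\begin{equation}\label{eq:forced}
k<t^*\ \text{ and }\ \min_{h\ne j}|r_{ih}(k)|>\varepsilon\quad\Longrightarrow\quad|r_{ij}(k)|>\varepsilon .
\end{equation}
The standard deviation of $r_{ih}(k)$ is at least $|r_h^v(k)|$. So Lemma~\ref{lem:probe} gives $\mPr[|r_{ih}(k)|\le\varepsilon]\le Ck^2\rho^{-k}$ for $h\ne j$ and large $k$. Apply~\eqref{eq:forced} on $[N/2,N]$, and use Lemma~\ref{lem:start} and $\theta>0$. We obtain $\mPr[t^*>N]\le\rme^{-cN}$ for large $N$. Hence $t^*$ is almost surely finite, and for a suitable integer $K$ the event
\[
\mathcal G=\{t^*\le KN\}\cap\{\|\omega(k)\|\le N\text{ for }0\le k\le KN\}
\]
fails with probability at most $\rme^{-(\theta+1)N}$ for large $N$. On $\mathcal G$ we have $\|(I-\Pi)\X(k)\|\le N^C$ for $k\le KN$.

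Fix $\delta\in(0,1/3)$ and $L$, and let $N$ be large. Suppose that $\mathcal G$ holds and that $\|x(k_*)\|>\rho^N$ for some $k_*\le t^*$. Since $\|\cA^l\|\le C\rho^{(1+\delta)l}$,
\[
\rho^N<C\rho^{(1+\delta)(k_*-k)}\big(\|\X(k)\|+N\big)\qquad\text{for }0\le k\le k_* .
\]
The case $k=0$ gives $k_*\ge(1-\delta)N$. Let $I_*$ consist of the $\lfloor(1-2\delta)N\rfloor$ instants that precede $k_*$. Then $I_*\subset[\delta N,KN]$, and the same inequality gives $\|\Pi\X(k)\|\ge c\rho^{\delta^2N}$ on $I_*$.

For any fixed $L'$, and for $k,k+l\in I_*$ with $0\le l<L'$,
\[
r_{ih}(k+l)=c_h\cA^l\Pi\X(k)+O(N^C).
\]
By Lemma~\ref{lem:few} and~\eqref{eq:forced}, we have $|r_{ij}|>\varepsilon$ at all but $m_0(|I_*|/L'+1)$ instants of $I_*$. Place $m=\lfloor|I_*|/(L+g_L)\rfloor$ $L$-blocks in $I_*$, at positions that depend only on $k_*$. If $L'$ is chosen large in terms of $L$ and $\delta$, then $|r_{ij}|>\varepsilon$ throughout at least $(1-\delta)m$ of these blocks.

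There are at most $KN$ choices of $k_*$ and $2^m$ choices of the blocks. Apply Lemma~\ref{lem:start}, with horizon $KN$, to the union of these events, and then use~\eqref{eq:blocks}:
\[
\mPr[M>\rho^N]\le2KN\,2^m\,P_L^{(1-\delta)m/\gamma_L}+2\rme^{-(\theta+1)N}.
\]
Letting $N\to\infty$, then $L\to\infty$ and then $\delta\to0$ gives $\limsup_NN^{-1}\ln\mPr[M>\rho^N]\le-\theta$. Monotonicity extends the bound to all $R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}(ii)]
We use the following observation twice. Let $v$ be a unit input with finite support in $[0,\infty)$. Write $\omega=\omega^\perp+\xi v$, where $\xi=\langle\omega,v\rangle$ is standard normal and independent of $\omega^\perp$. Suppose that an event $\mathcal E$ depends only on $\omega^\perp$. Suppose also that, for each $\omega^\perp$, an event $\mathcal F$ fails only on a set of $\xi$ of length at most $\Lambda$. A centered interval has the largest Gaussian measure among sets of a given length, so
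\begin{equation}\label{eq:insert}
\mPr[\mathcal E\cap\mathcal F]\ge\mPr[|Z|>\Lambda/2]\;\mPr[\mathcal E].
\end{equation}
Let $\mathcal O(I)$ be the event that $|r_{ij}|>\varepsilon$ on a set $I$ of times. If $\T[v]$ has finite support $I_v$, then $\mathcal O(I\setminus I_v)$ depends only on $\omega^\perp$. Also, $\mathcal O(I_v)$ fails on a set of $\xi$ of length at most $\Lambda_v=\sum_{k\in I_v}2\varepsilon/|\T[v](k)|$.

First let $k\ge k_j$. Take $v=\tilde a[f]$, where $f$ is an impulse at time $k-k_j$ with a fixed direction and size such that $\T[v](k)\ne0$ and $\|v\|=1$. Then $k\in I_v$, and $\Lambda_v$ does not depend on $k$. By~\eqref{eq:insert},
\[
\mPr[\mathcal O(I\cup\{k\})]\ge\mPr[\mathcal O(I\setminus I_v)\cap\mathcal O(I_v)]\ge c\,\mPr[\mathcal O(I)] .
\]
For $k<k_j$, the event $\mathcal O(\{k\})$ is certain because the initial state is undecided. Adding the first $g_N$ instants one at a time and using Lemma~\ref{lem:start}, we get
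\[
\mPr[\mathcal O([0,N])]\ge c^{\,g_N}\,\mPr[\mathcal O([g_N,N])]\ge\rme^{-\theta N-o(N)} .
\]

Now take $v$ from Lemma~\ref{lem:probe}, $\mathcal E=\mathcal O([0,N]\setminus I_v)$ and
\[
\mathcal F=\mathcal O(I_v)\cap\{|r_{ih}(k)|>\varepsilon\text{ for all }h\ne j,\ k\ge k_h\}\cap\{\|x(N)\|>\rho^N\}.
\]
For large $N$, the set of $\xi$ on which $\mathcal F$ fails has length at most
\[
\Lambda_v+\sum_{h\ne j}\sum_{k\ge k_h}\frac{2\varepsilon}{|r_h^v(k)|}+\frac{2\rho^N}{\|x^v(N)\|}\le C .
\]
On $\mathcal E\cap\mathcal F$, no residual $r_{ih}$ with $h\ne i$ enters $[-\varepsilon,\varepsilon]$ up to time $N$. For $k<k_h$ this again holds because the initial state is undecided. Therefore
\[
\mPr\big[t^*>N,\ \|x(N)\|>\rho^N\big]\ge\rme^{-\theta N-o(N)} .
\]
Together with part (i), this proves the limit. The switched and the frozen loop agree up to time $N$ on this event. So $\mE[\|x(N)\|^p]\ge\rme^{(p\ln\rho-\theta)N-o(N)}$ in the switched loop, and the same bound holds for $\mE[M^p]$.
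\end{proof}

\subsection{Proofs of the design limits}\label{sec:proof-design}
Let $G=\min_{h\in\mathcal S_i}|\F_{ij}(1)y_{ih}|$. If $G>0$, then $Q=N_{ij}/(a(1)G)$ is feasible in~\eqref{eq:J}, so $\|\T(1)\|^2\ge J_{ij}G^2$. For $J_{ij}>0$ this implies $\T\ne0$, and~\eqref{eq:kappa} with $m=0$, $q=1$ gives
\begin{equation}\label{eq:dc}
\kappa\le\frac1{J_{ij}G^2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
An admissible design has $|\bar d|G\ge(\chi+\bar\mu)\sqrt{\bar\eta_i}$. By~\eqref{eq:twosided}, \eqref{eq:dc} and $\eta\le\bar\eta_i$,
\[
\theta\le\mathcal C_{ij}\Big(\frac{\chi+s}{\chi+\bar\mu}\Big)^2+b(s)\qquad\text{for all }s>0 .
\]
The choice $s=\bar\mu$ gives the upper bound in~\eqref{eq:limit}. For any fixed $s$, the fraction is at most $1+s/\sqrt{2\ln(2/\beta)}$. Letting $\beta\to0$ and then $s\to\infty$ gives $\limsup_{\beta\to0}\theta^*\le\mathcal C_{ij}$.

For the lower bound, let $Q_l$, $l\in\Nm$, be the numerators of a sensitive bank. Scale them so that $|Q_l(1)L_0y_{ih}|\ge1$ for $h\in\mathcal S_i\setminus\{l\}$. In particular $J_{ij}<\infty$. Fix $J'>J_{ij}$ and a feasible $Q$ in~\eqref{eq:J} of cost less than $J'$. By~\eqref{eq:sens2}, each unstable eigenspace of each $A_{ih}$ is a line. So sensitivity of $Q+tQ_j$ requires finitely many non-constant affine functions of $t$ to be nonzero, and it holds for all small $t\ne0$. Replace $Q_j$ by such a row, slightly rescaled so that it is feasible. We may thus assume $\|Q_j(1)G_{ij}\|^2<J'$.

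Choose $n_a>\max_l\deg Q_l$ and $\lambda\in(0,1)$, and put
\[
a(\mfq)=\mfq^{n_a-1}(\mfq-\lambda),\qquad N_{il}=(1-\lambda)Q_l,\qquad \varepsilon=|\bar d|-\bar\mu\sqrt{\bar\eta_i}.
\]
This bank is sensitive and satisfies~\eqref{eq:separation}. Its gains are
\[
\|\T_{il}(\rme^{\ii\phi})\|=\frac{1-\lambda}{|\rme^{\ii\phi}-\lambda|}\,\|Q_l(\rme^{\ii\phi})G_{il}\| .
\]
The fraction is at most one, equals one at $\phi=0$, and tends to zero uniformly away from $\phi=0$ as $\lambda\to1$. Hence $\bar\eta_i\to0$, $\varepsilon\to|\bar d|$ and $\|\T\|_{\Hi}^2\to\|Q_j(1)G_{ij}\|^2<J'$. For $\lambda$ close to one, $\varepsilon$ has the form~\eqref{eq:threshold} with some $\mu>0$, so the design is admissible. The lower bounds in~\eqref{eq:twosided} and~\eqref{eq:kappa} give $\theta^*\ge\bar d^{\,2}/(2J')-b(s)$ for all $s$. Let $s\to\infty$ and $J'\to J_{ij}$ to obtain~\eqref{eq:limit}. Items (i) and (ii) now follow from Theorem~\ref{thm:tail}.
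\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:H2}]
Put $\gamma=\bar\eta_i/J_{ij}\le1/2$ and $s^2=2\ln(1/\gamma)$. Then $\mPr[|Z|\ge s]\le\gamma$, so $b(s)\le2\gamma$. By~\eqref{eq:twosided} and~\eqref{eq:dc},
\[
\theta\le\frac\gamma2(\chi+s)^2+2\gamma\le\gamma(\chi^2+s^2+2).
\]
For the second claim, multiply a feasible bank with denominator $a_\circ$ by the moving average $m^{-1}(1+\mfq^{-1}+\dots+\mfq^{1-m})$. This preserves decoupling and all static gains. The moving average has squared $\Ht$-norm $1/m$, so each variance in the objective becomes $O(1/m)$. The objective includes the matched variance. Hence the optimal banks have $\bar\eta_i=O(1/m)$.
\end{proof}

\subsection{Proofs for resonant filters}\label{sec:proof-lattice}

\begin{proof}[Proof of Theorem~\ref{thm:lattice}]
The matrix $\Sigma_N$ is monotone and linear in $S$, and $\kappa_N$ is a minimum of $r^\top\Sigma_N^{-1}r$ over a fixed set. It therefore suffices to treat $\T=1/((z-\lambda)(z-\bar\lambda))$.

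Let $qw-m$ be a shortest nonzero vector of $\Z+\Z w$, with length $\Delta$, so that $\Gamma=\Delta^2/\delta$. Hermite's bound for planar lattices gives $\Gamma\le2/\sqrt3$. Put $\alpha_*=\min\{\alpha,1-\alpha\}$. The vectors $w$ and $w-1$ show that
\[
\Delta\le\sqrt2\,\alpha_*\le\sin(\pi\alpha)/\sqrt2<1 .
\]
So we may take $q\ge1$. The variance of a second-order autoregression is
\[
\eta=\frac{1+|\lambda|^2}{(1-|\lambda|^2)\,|1-\lambda^2|^2}
=\frac{\rme^{2\pi\delta}\coth\pi\delta}{4(\sin^2\pi\alpha+\sinh^2\pi\delta)} .
\]
As $\delta\le\alpha_*\le1/2$, this is within an absolute factor of $1/(\delta\sin^2\pi\alpha)$. It remains to prove
\begin{equation}\label{eq:sqrtkappa}
\tfrac1{29}\,\Delta\sin\pi\alpha\le\sqrt\kappa\le14\,\Delta\sin\pi\alpha .
\end{equation}

\emph{Upper bound.} Let $z=\rme^{\ii\pi m/q}$. The map $w\mapsto\rme^{\ii\pi w}$ is $\pi$-Lipschitz on the closed upper half-plane, so $|z-\lambda|\le\pi\Delta/q$. Also $|z-\bar\lambda|\le\pi\Delta+2\sin\pi\alpha\le(2+\pi/\sqrt2)\sin\pi\alpha$. By~\eqref{eq:kappa}, $\sqrt\kappa\le q|z-\lambda||z-\bar\lambda|\le14\Delta\sin\pi\alpha$.

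\emph{Lower bound.} The lattice lies on parallel lines at distance $\delta/\Delta$, with spacing $\Delta$ along each line. So every point of the plane is within $\frac12(\Delta^2+\delta^2/\Delta^2)^{1/2}\le\delta/\Delta$ of the lattice. Apply this to $t+\ii\delta/\Delta$ with $t$ real. We find an integer $l\in[0,L]$, where $L=\lfloor2/\Delta\rfloor$, such that $l\alpha-t$ is within $\delta/\Delta$ of an integer. Consequently,
\begin{equation}\label{eq:rotation}
\min_{0\le l\le L}\big|\im(\rme^{\ii\pi\alpha l}\zeta)\big|\le\frac{\pi\delta}{\Delta}|\zeta|\qquad\text{for every }\zeta\in\mathbb C .
\end{equation}
Let $f$ attain $\kappa_N$ and let $r=\T[f]$. Define
\[
\xi=\frac{(\mfq-\bar\lambda)r}{\im\lambda},\qquad e=(\mfq-\rme^{\ii\pi\alpha})\xi,\qquad F=\frac{\|f\|}{\im\lambda}.
\]
Then $\im\xi=r$ and $(\mfq-\lambda)\xi=f/\im\lambda$. It follows that $(1-|\lambda|)\|\xi\|\le F$ and $\|e\|\le F+(1-|\lambda|)\|\xi\|\le2F$.

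For $0\le l\le L$, the value $\xi(k+l)$ differs from $\rme^{\ii\pi\alpha l}\xi(k)$ by at most $\sum_{l'=0}^{L-1}|e(k+l')|$. Since $|\im\xi|\ge1$ on $[1,N]$, inequality~\eqref{eq:rotation} yields
\[
1\le\frac{\pi\delta}\Delta|\xi(k)|+\sum_{l'=0}^{L-1}|e(k+l')|\qquad\text{for }1\le k\le N-L .
\]
Take the $\ell^2$-norm over these $k$ and use $\delta\le1/2$:
\[
\sqrt{N-L}\le\Big(\frac{\pi\delta}{1-\rme^{-\pi\delta}}+4\Big)\frac F\Delta\le\frac{6F}\Delta .
\]
Thus $\sqrt\kappa\ge\Delta\im\lambda/6$. Since $\im\lambda\ge\rme^{-\pi/2}\sin\pi\alpha$, this proves~\eqref{eq:sqrtkappa}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bad}]
A minimizer in~\eqref{eq:Gamma} can be taken with $q\ge1$, and then $2q|q\alpha-m|\le\Gamma\le2/\sqrt3$. If $\alpha$ is badly approximable, $\kappa\eta$ therefore stays between two positive constants. The claim follows from~\eqref{eq:twosided} with $s=1$.

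If $\alpha=m/q$, then $\Gamma\le q^2\delta\to0$. If $\alpha$ is irrational and $q|q\alpha-m|\to0$ along a sequence, the choice $\delta=|q\alpha-m|/q$ gives $\Gamma\le2q|q\alpha-m|\to0$. In both cases~\eqref{eq:twosided} gives $\liminf_{\delta\to0}\theta\le b(s)$ for every $s$.
\end{proof}

\section{Illustrative Examples}\label{sec:examples}
Both examples use two modes, with $B_h=C_h=W_h=I$, $D_h=0$, $K_h=-A_h$ and
\[
A_1=0,\qquad A_2=\begin{bmatrix}2&0\\0&0\end{bmatrix},\qquad E_1=E_2=\begin{bmatrix}1\\1\end{bmatrix}.
\]
The transition from mode $1$ to mode $2$ satisfies Assumption~\ref{as:loop} with $\rho=2$. For a denominator of degree two, the bank
\[
\F_{1h}=\frac{a(1)}{2a(\mfq)}\,[1\ \ {-1}]\,(\mfq I-A_h),\qquad
\T_{11}=\T_{12}=\frac{a(1)}{2a(\mfq)}\,[1\ \ {-1}],
\]
is sensitive and has $|\F_{12}(1)y_{11}|=1$. The noise-free equilibrium of $\mathsf S_{11}$ is undecided when $|\bar d|>\varepsilon$. The numbers below come from the formulas of Section~\ref{sec:main}; no simulation is involved.

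\subsection{Low-pass filters}
Let $a=\mfq(\mfq-\lambda)$ with $0\le\lambda<1$. Then $\eta=(1-\lambda)/(2+2\lambda)$, and $\kappa=2$ by Theorem~\ref{thm:exponent}. We take $\mu=0.5$ and $\beta=0.05$, as in the numerical study of~\cite{DKM}, so that $\chi\approx3.216$. For $\lambda=0$ the residual is white and $\theta=-\ln\mPr[|Z|>\chi]$. For the other poles in Table~\ref{tab:index} we use~\eqref{eq:twosided} with $s=1.2$ and $s=1.9$.

\begin{table}[h]
\centering
\caption{Tail index of the excursion for three filter poles}\label{tab:index}
\begin{tabular}{lccc}
\toprule
Pole $\lambda$&$0$&$0.8$&$0.95$\\
\midrule
Residual variance $\eta$&$0.500$&$0.056$&$0.013$\\
Miss probability at one instant&$0.0013$&$0.0013$&$0.0013$\\
Tail index $\theta/\ln2$&$9.6$&$<1.95$&$<0.58$\\
\bottomrule
\end{tabular}
\end{table}

The three designs have the same pointwise reliability, and the $\Ht$ criterion prefers the last. Yet the excursion has nine finite moments for the first, infinite variance for the second, and infinite mean for the third.

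For this plant $J_{12}=1/2$ and $\mathcal C_{12}=\bar d^{\,2}$. An admissible design with $\mE[M^2]<\infty$ exists at every reliability level if $\bar d^{\,2}>2\ln2$. If $\bar d^{\,2}<2\ln2$, none exists for small $\beta$, whatever its order.

\subsection{Resonant filters}
Let $a=(\mfq-\lambda)(\mfq-\bar\lambda)$, so that $v_+=v_-$, and let $\delta$ be small. For $\alpha=1/2$ we have $\Gamma=4\delta$. For $\alpha=1/2+\sqrt\delta$, the primitive lattice vector $2w-1$ has length $2\sqrt{\delta+\delta^2}$. Every lattice vector not parallel to it has length at least $\delta/|2w-1|$. Hence $\Gamma\ge1/5$.

As $\delta\to0$, the ratios of the $\Ht$-norms and of the $\Hi$-norms of these two designs tend to one. For a large fixed $\chi$, however, Theorem~\ref{thm:lattice} and~\eqref{eq:twosided} show that the first has tail index $O(\delta\ln(1/\delta))$, while the index of the second stays above a positive constant. So these two norms do not determine the index, even up to a constant factor.

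\section{Conclusion and future directions}\label{sec:conclusion}
Under the stated non-degeneracy conditions, a fixed-threshold diagnosis rule turns Gaussian noise into power-law excursions of an unstable mismatched loop. The index is the miss exponent divided by $\ln\rho$. At high reliability, its best value over all admissible designs is $\bar d^{\,2}/(2J_{ij}\ln\rho)$.

Two questions remain. First, a finite moment of the first excursion does not by itself bound the complete loop, since the first decision may be wrong and each switch starts new filter transients. We do not know when $p\ln\rho<\mathcal C_{ij}$ is also sufficient for moment stability. Second, Theorem~\ref{thm:lattice} covers one resonance. With several, the residual can combine frequencies to avoid the threshold interval, and the order of magnitude of $\kappa$ is open.

\end{document}
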